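# Mixtures of Experts Filter Feature Noise That Much Larger Dense Networks Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Nittala and Burkholz (2026) proved that, on block-structured inputs with feature noise, linear experts with an oracle router have no larger risk than the best dense linear predictor. We remove the oracle and allow the dense model to be nonlinear and far larger. A parameter-free top-1 router attains the oracle risk, in a spiked model all the way down to the information-theoretic threshold. Our main theorem is a non-asymptotic risk lower bound for dense one-hidden-layer networks with unrestricted weights and essentially arbitrary activations, gated units included. A matching construction shows that it gives the exact exponent of the required width. In one instance of dimension $d$, a mixture of experts (MoE) with $d$ weights, trained on $O(d\log d)$ samples without routing labels, has risk tending to zero. On the same data, every dense layer of width at most $d^{(\log d)/100}$ is asymptotically no better than predicting zero. We also determine the first-layer width that dense networks of any depth need.

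## 1 Introduction

MoE layers evaluate only a few of their experts on each input (Jacobs et al., 1991; Shazeer et al., 2017). This saves computation. It is less clear whether routing also improves accuracy when the total number of parameters is held fixed.

Sun et al. (2026) proposed feature noise as a reason why it should. In their model an input carries signal in one of $k$ blocks and noise in all of them. A linear predictor collects noise from every block, whereas the correct expert collects it from one. Their main result, Theorem 4.2 of that paper, computes both risks and gives $\mathcal R_{\rm Sparse}\le\mathcal R_{\rm Dense}$.

This comparison favors the MoE in two ways. First, the MoE is told the active block. Their router guarantee bounds the excess over the Bayes classification error, but that error can itself be close to one. Second, the dense competitor is linear, while the layer that an MoE replaces is nonlinear and might suppress inactive blocks by itself.

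We show that the advantage survives the removal of both restrictions, and we determine how large a dense network must be to close it.

**Contributions.**

- We bound the cost of routing from the noisy input and locate the threshold above which the oracle risk is attainable (Theorem 4.1).
- We prove a risk lower bound for nonlinear dense layers of every width, with general block probabilities and covariances (Theorem 4.3, the main result).
- We show that this bound gives the exact width exponent in a spiked model (Theorem 4.4).
- We find the exact trade-off between risk and first-layer width at any depth (Theorem 4.5), and show that the MoE can be learned without routing labels (Theorem 4.6).

## 2 Related Work

**Theory of MoEs.** The closest work is Sun et al. (2026), whose data model we use. Chen et al. (2022) separate an MoE from a single convolutional expert on clustered data. Boix-Adsera and Rigollet (2025) separate MoEs of different granularity. Boix-Adsera (2025) obtains a factor-$d$ saving in *active* expert parameters on noiseless dictionary-sparse data with vector outputs. Our separation concerns *total* parameters and a scalar output, and it can be superpolynomial. Ghosh et al. (2026) show that sparse gates do not improve worst-case estimation rates over dense gates. The advantage studied here lies in approximation error, so the two findings are compatible.

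**Depth separation.** A router adds a nonlinear stage, so Theorem 4.3 is related to depth separations. Exponential separations are known for specially constructed targets (Eldan and Shamir, 2016), including under Gaussian inputs with bounded parameters (Bortolotto et al., 2026) and under product distributions with unrestricted weights (Zhu and Ren, 2026). Our label is linear in the clean input, and the difficulty comes entirely from the noise.

**Techniques.** A narrow network has Hermite tensors whose flattenings have low rank. Bruna (2026, §4.7) uses this fact for lower bounds without weight restrictions. We combine it with a low-degree likelihood-ratio calculation of the kind surveyed by Kunisky et al. (2019). The additional obstacle here is that the input law is a mixture, nearly singular with respect to pure noise. We expand around one component and center the mixture coefficients, which yields the sharp factor $k^2$. Our construction samples ridge directions to approximate radial functions, as in Safran et al. (2019). Theorem 4.5 is a form of noise folding (Arias-Castro and Eldar, 2011), proved by an information-density argument in the style of Verdú and Han (1994).

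## 3 Problem Setting

**Notations.** For $u\in\mathbb R^d$, $u_i$ is its $i$-th block. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|g\|_P$ for the $L^2(P)$ norm. Throughout, $L=\log k$.

### 3.1 Block-structured data with feature noise

Draw $z\in[k]$ with $\mathbb P(z=i)=p_i>0$. Given $z=i$, let $x_i\sim\mathcal N(0,\Sigma_i)$ and let all other blocks of $x$ vanish. We observe
$$u=x+e,\qquad y=\beta^\top x,\qquad e\sim\mathcal N(0,\sigma^2I_d)\ \text{independent of }(x,z).$$
The risk of a predictor is $\mathcal R(f)=\mathbb E(f(u)-y)^2$. Its *gain* is $\mathcal G(f)=\mathcal R(0)-\mathcal R(f)$.

The optimal $i$-th expert is $\mu_i(u)=w_i^\top u_i$, where $w_i=(\Sigma_i+\sigma^2I)^{-1}\Sigma_i\beta_i$. Sun et al. show that the oracle $\mu_z$ and the best linear predictor have risks
$$\mathcal R_{\rm Sparse}=\sum_ip_i\sigma^2\beta_i^\top\Sigma_i(\Sigma_i+\sigma^2I)^{-1}\beta_i,\qquad \mathcal R_{\rm Dense}=\sum_ip_i\sigma^2\beta_i^\top\Sigma_i(p_i\Sigma_i+\sigma^2I)^{-1}\beta_i .$$

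Put $\gamma_i=\mathbb E[\mu_i^2\mid z=i]$, $\gamma=\max_i\gamma_i$, $\Gamma=\sum_ip_i\gamma_i$ and $p=\max_ip_i$. Since $\mathbb E[y\mid u,z]=\mu_z$,
$$\mathcal R(f)=\mathcal R_{\rm Sparse}+\mathbb E(f-\mu_z)^2=\mathcal R_{\rm Sparse}+\Gamma-\mathcal G(f).\tag{1}$$
Thus $\Gamma$ is the gain of the oracle, and no predictor exceeds it.

### 3.2 Predictors

1. **MoE.** Let $\hat z=\arg\max_i\|u_i\|$ and $f_{\rm MoE}(u)=\mu_{\hat z}(u)$. As in Sun et al., the partition into blocks is known. This model has $d$ weights, the same number as the dense linear predictor.

2. **Dense layer.** The class $\mathcal F_N$ consists of all functions
$$f(u)=\sum_{a=1}^N\varphi_a(v_a^\top u,\ \tilde v_a^\top u),$$
where $v_a,\tilde v_a\in\mathbb R^d$ are arbitrary and each $\varphi_a$ is measurable with at most exponential growth. No uniform bound is imposed. This covers ReLU, GELU and SwiGLU layers with biases. Linear predictors lie in $\mathcal F_1$.

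3. **Dense network of any depth.** The class $\mathcal D_N$ consists of all square-integrable functions $F(Wu)$ with $W\in\mathbb R^{N\times d}$ and $F$ measurable.

### 3.3 A spiked model

We test sharpness on the following family. Let $p_i=1/k$, let each block have dimension $m+1$, and let
$$\Sigma_i=\sigma^2\big(h\,v_iv_i^\top+\rho\,(I-v_iv_i^\top)\big),\qquad \beta_i=\frac{v_i}{\sigma\sqrt h},\qquad \|v_i\|=1,\quad 0<\rho\le h .$$
Isotropic blocks are the case $h=\rho$. Here
$$\mathcal R(0)=1,\qquad \mathcal R_{\rm Sparse}=\frac1{1+h},\qquad \mathcal R_{\rm Dense}=\frac1{1+h/k},\qquad \gamma=\Gamma=\frac h{1+h}.$$

All limits in this model are taken as $k\to\infty$. The parameters may depend on $k$, subject to $\rho=O(1)$ and $h=o(L)$. We write $\kappa(\lambda)=\frac12(\lambda-\log(1+\lambda))$ and $\kappa=\kappa(\rho)$.

## 4 Routing Beats Width under Feature Noise

We treat the router first, then dense networks, then learning from samples. Proofs are in Appendix A.

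### 4.1 Routing without an Oracle

**Theorem 4.1.** *Suppose all blocks have dimension $b$ and $\Sigma_i\succeq\lambda\sigma^2I$ with $\lambda\ge0$. Let $\delta=\mathbb P(\hat z\ne z)$. Then*
$$\mathcal R(f_{\rm MoE})\le\mathcal R_{\rm Sparse}+\Big(9+\frac{4L}b\Big)\gamma\sqrt\delta,\qquad \delta\le k\Big(1+\frac{\lambda^2}{4(1+\lambda)}\Big)^{-b/2}.$$
*In the spiked model:*

- *(a) If $\liminf m\kappa/L>1$, then $\mathcal G(f_{\rm MoE})/\Gamma\to1$.*
- *(b) If $\limsup m\kappa/L<1$, then $\sup_f\mathcal G(f)/\Gamma\to0$, where $f$ ranges over all predictors.*

The oracle assumption is therefore harmless above $m\kappa=\log k$. Below that threshold, almost all of the oracle's gain comes from being told $z$.

### 4.2 Generalization

**Assumption 4.2.** Each block is the orthogonal sum of two $\Sigma_i$-invariant subspaces: a *head*, which contains $\beta_i$, and a *tail*. The restrictions $H_i$ and $S_i$ of $\Sigma_i/\sigma^2$ to the head and the tail satisfy
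$$\operatorname{tr}H_i\le h,\qquad \|S_i\|_{\rm op}\le\rho<1,\qquad \|S_i\|_F^2\le D,\qquad\text{where } h>0.$$

Every instance admits such a split, because the head may be the whole block. The next bound is informative when $h$ is small compared with $\log(1/p)$.

**Theorem 4.3 (Main theorem).** *Under Assumption 4.2, let $1\le r\le D$ be an integer and set*
$$q=p\Big(\frac{2eD}r\Big)^r+p^2N\,\frac{(r+2)\rho^{2r+2}}{(1-\rho^2)^2}.$$
*Then every $f\in\mathcal F_N$ satisfies $\mathcal G(f)\le60\,\gamma\,q^{1/(2+9h)}$. Equivalently,*
$$\mathcal R(f)\ \ge\ \mathcal R_{\rm Sparse}+\Gamma-60\,\gamma\,q^{1/(2+9h)}.$$

The first term of $q$ says that polynomials of degree $2r$ in the tail cannot silence the inactive blocks. The second says that $N$ units capture little of what higher degrees offer.

*Remark.* If $\beta_i$ is not contained in the head, the tail part of $\mu_z$ has second moment at most $\rho\mathcal R(0)$. The theorem then holds with $\sqrt{\rho\mathcal R(0)}$ added to the square root of the gain bound.

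Fix $\alpha\in(0,1)$. Let $N_\alpha$ be the least $N$ for which some $f\in\mathcal F_N$ has $\mathcal G(f)\ge\alpha\Gamma$.

**Theorem 4.4 (Sharp width).** *In the spiked model, let $A=m\rho^2/L$.*

- *(a) If $\limsup\rho<1$, $A\to\infty$ and $\log A=o(L)$, then*
$$\log N_\alpha=(1+o(1))\Big(2+\frac{\log(1/\rho^2)}{\log A}\Big)\log k .$$
- *(b) If $\rho\to0$ and $4<\liminf A\le\limsup A<\infty$, then $\log N_\alpha=\Theta\big(\log(1/\rho)\log k\big)$.*

*The upper bounds are attained by ordinary neurons with any fixed smooth non-polynomial activation whose derivatives grow at most polynomially, such as GELU, SiLU or tanh.*

In both regimes the MoE attains gain $(1-o(1))\Gamma$. Since $\kappa\sim\rho^2/4$ as $\rho\to0$, part (b) reaches down to the threshold of Theorem 4.1. The exponent in (a) does not depend on $\alpha$, so one percent of the oracle's gain costs the same exponent as ninety-nine percent.

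### 4.3 Networks of Any Depth

The next result allows every bounded $\rho$, including $\rho\ge1$.

**Theorem 4.5.** *In the spiked model with $\liminf m\kappa/L>1$, for every sequence $N=N(k)$,*
$$\sup_{f\in\mathcal D_N}\frac{\mathcal G(f)}\Gamma=\min\Big\{1,\ \frac{N\kappa}{k\log k}\Big\}+o(1).$$

When $m\kappa=O(L)$, any fixed fraction of the MoE's gain requires $N=\Omega(d)$. A fully connected first layer then has $\Omega(d^2)$ weights, against $d$ for the whole MoE.

### 4.4 Sample Efficiency

Given $n$ independent pairs $(u,y)$, assign each pair to expert $\hat z(u)$. Fit each expert by least squares on its own block, and call the resulting MoE $\hat f$.

**Theorem 4.6.** *In the spiked model, suppose $\liminf m\kappa/L>1$, $n/d\to\infty$ and $n\delta\to0$. Then*
$$\mathcal R(\hat f)=\mathcal R_{\rm Sparse}+O(\sqrt\delta)+O_{\mathbb P}(d/n).$$

Our lower bounds hold for all weights. They therefore apply to dense networks with unlimited data and perfect optimization.

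## 5 Examples

**Isotropic blocks at a fixed noise level.** Fix $h=\rho<1$ and take $m=\lceil L^2\rceil$, so that $d=k^{1+o(1)}$. The MoE approaches the oracle risk with $d$ weights. By Theorem 4.4(a), a dense layer needs $d^{2+o(1)}$ hidden units to obtain any fixed fraction of that gain, and this many suffice.

**Vanishing risk against trivial risk.** One strong direction per block, accompanied by many weak ones, gives the largest possible gap.

**Corollary 5.1.** *Take $m=k-1$, $\rho^2=40L/m$ and $h=\sqrt L$, so that $d=k^2$ and $\mathcal R(0)=1$.*

- *With $n=\lceil d\log k\rceil$ samples, $\mathcal R(\hat f)\to0$ in probability.*
- *If $N\le d^{(\log d)/100}$, then $\inf_{f\in\mathcal F_N}\mathcal R(f)\to1$. Width $d^{O(\log d)}$ suffices for risk $o(1)$.*
- *If $N=o(d)$, then $\inf_{f\in\mathcal D_N}\mathcal R(f)\to1$.*

On clean inputs, a single linear unit has zero risk in both examples.

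## 6 Conclusions

The robustness of MoEs to feature noise requires neither an oracle router nor a linear competitor. Matching it can cost a dense layer superpolynomial width, and a fully connected network of any depth quadratically many weights.

The results have limits. They concern Gaussian data with many experts, and the constants are not tuned for small $k$. The router uses block norms rather than linear scores. The superpolynomial bound applies to one hidden layer without input normalization. The exact width exponent for $\rho\ge1$ remains open.

## A Proofs

### A.1 Preliminaries

By rescaling we take $\sigma=1$. We write $u=(s,t)$ for the head and tail coordinates, which are independent given $z$. The expert $\mu_i$ depends only on $s_i$. In the spiked model $s_i=v_i^\top u_i$, $t_i\in\mathbb R^m$ and $D=m\rho^2$.

We use two standard facts about the standard Gaussian measure (Janson, 1997).

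- **Hermite expansion.** There is a linear isometry $g\mapsto(T_n)_{n\ge0}$ onto sequences of symmetric tensors, with $\|g\|_2^2=\sum_n\|T_n\|_F^2$. It is determined by $\mathbb E\,g(Z+\xi)=\sum_n\langle T_n,\xi^{\otimes n}\rangle/\sqrt{n!}$, where $Z$ is standard normal. In particular, if $g$ depends only on the projection onto a subspace $V$, then $T_n\in\operatorname{Sym}^n(V)$.
- **Hypercontractivity.** The operator $U_\theta g(t)=\mathbb E\,g(\theta t+\sqrt{1-\theta^2}Z)$ multiplies $T_n$ by $\theta^n$ and satisfies $\|U_\theta g\|_{1+\theta^{-2}}\le\|g\|_2$. A polynomial of degree at most $n$ satisfies $\|g\|_4\le3^{n/2}\|g\|_2$.

Next consider $\mathcal N(0,I+B)$, where $B$ has eigenvalues $\lambda_a\in[0,\rho]$. Under this law, its log-likelihood ratio against $\mathcal N(0,I)$ is distributed as $\frac12\sum_a(\lambda_aZ_a^2-\log(1+\lambda_a))$. Since $\kappa(\lambda)\ge\lambda^2/(4(1+\lambda))$, this variable has
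$$\text{mean } K=\sum_a\kappa(\lambda_a),\qquad\text{variance }\tfrac12\sum_a\lambda_a^2\le2(1+\rho)K.\tag{2}$$

In the spiked model, let $P=\mathcal N(0,(1+\rho)I_m)$ and $Q=\mathcal N(0,I_m)$.

**Lemma A.1.** *If $\rho=O(1)$ and $m\kappa(\rho)\ge(1+\eta)L$ for a fixed $\eta>0$, there is a set $E=\{\|t\|^2\ge c_k\}$ with $Q(E)=o(1/k)$ and $P(E)\to1$.*

*Proof.* Take $E=\{dP/dQ\ge k^{1+\eta/2}\}$. Markov's inequality gives the first claim. Chebyshev's inequality and (2) give the second. ∎

**Lemma A.2.** *In the spiked model, $f=\sum_i\mu_i\,g_i(t_i)$ satisfies*
$$\mathbb E(f-\mu_z)^2\le\Gamma\sum_i\Big(\tfrac1k\|g_i-1\|_P^2+\|g_i\|_Q^2\Big).$$

*Proof.* We have $f-\mu_z=\sum_i\mu_i(g_i-\mathbf 1\{z=i\})$. Given $z$, the $\mu_i$ are centered, independent of each other and of $t$, and have variance at most $\Gamma$. The cross terms therefore vanish, and the diagonal terms give the bound. ∎

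### A.2 Proof of Theorem 4.1

For $j\ne z$, the event $\{\hat z=j\}$ depends on $u_j=e_j$ only through its norm. Averaging over the direction of $e_j$ gives
$$\mathbb E(\mu_{\hat z}-\mu_z)^2=\mathbb E[\mu_z^2\mathbf 1\{\hat z\neq z\}]+\sum_j\|w_j\|^2\,\mathbb E\Big[\frac{\|e_j\|^2}b\mathbf 1\{\hat z=j\ne z\}\Big].$$
Let $Y=\max_j\|e_j\|^2/b$. We have $\|w_j\|^2\le\gamma_j$ and $\mathbb E\mu_z^4\le3\gamma^2$. By Cauchy–Schwarz, the display is at most $(\sqrt3+\|Y\|_2)\gamma\sqrt\delta$.

The Chernoff bound $\mathbb P(Y>x)\le k2^{b/2}e^{-bx/4}$ gives
$$\|Y\|_2\le2\log2+4(L+\sqrt2)/b.\tag{3}$$
The risk bound now follows from (1).

For $j\ne i$ and $0\le x<1$, the exponential moment of $\frac x2(\|e_j\|^2-\|u_i\|^2)$ yields
$$\mathbb P(\|e_j\|\ge\|u_i\|\mid z=i)\le\big[(1-x)(1+x(1+\lambda))\big]^{-b/2}.$$
Taking $x=\lambda/(2(1+\lambda))$ and a union bound proves the bound on $\delta$.

For (a), note that $\|u_z\|^2$ stochastically dominates $(1+\rho)\chi^2_{m+1}$. Lemma A.1 in dimension $m+1$ gives $\delta\le P(E^c)+kQ(E)\to0$. Also $L/b=O(\kappa)=O(1)$, so the risk bound proves (a). Part (b) is proved in Section A.5. ∎

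### A.3 Proof of Theorem 4.3

Extend each $S_i$ by zero to the sum of all tails. Then $P_i=\mathcal N(0,I+S_i)$ is the law of $t$ given $z=i$. Put
$$\Psi=\Big(\frac{2eD}{r}\Big)^r,\qquad \Phi=\frac{N(r+2)\rho^{2r+2}}{(1-\rho^2)^2},$$
so that $q=p\Psi+p^2\Phi$.

**Lemma A.3.** *Let $g(t)$ be a sum of $N$ units as in $\mathcal F_N$, and let $a\in\mathbb R^k$ satisfy $\sum_ia_i=0$. Then for every $j$,*
$$\Big(\sum_ia_i\,\mathbb E_{P_i}g\Big)^2\le\|g\|_{P_j}^2\big(\Psi\|a\|_2^2+\Phi\|a\|_\infty^2\big).$$

*Proof.* Change variables by $(I+S_j)^{-1/2}$, which preserves the form of $g$. The law $P_i$ becomes $\mathcal N(0,I+B_i)$, where
$$B_j=0,\qquad B_i=S_i-\tilde S\quad(i\ne j),\qquad \tilde S=S_j(I+S_j)^{-1}.$$
These matrices are diagonal in a common basis adapted to the blocks, and $\|B_i\|_{\rm op}\le\rho$.

Let $J_B$ be the density of $\mathcal N(0,I+B)$ with respect to $\mathcal N(0,I)$. For diagonal $B,B'$ of operator norm less than one, a Gaussian integral gives
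$$\langle J_B,J_{B'}\rangle=\det(I-BB')^{-1/2}.\tag{4}$$
Moreover $\mathbb E\,J_B(Z+\xi)=\exp(\xi^\top B\xi/2)$. So the odd Hermite tensors of $J_B$ vanish, and its tensor of order $2\ell$ is $b_\ell\operatorname{Sym}(B^{\otimes\ell})$, with $b_\ell=\sqrt{(2\ell)!}/(2^\ell\ell!)\le1$. If $T_n$ are the Hermite tensors of $g$, then
$$\sum_ia_i\mathbb E_{P_i}g=\sum_{\ell\ge0}\langle T_{2\ell},G_\ell\rangle,\qquad G_\ell=b_\ell\sum_ia_i\operatorname{Sym}(B_i^{\otimes\ell}).\tag{5}$$

*Low degrees.* Let $x=r/(2D)\le1/2$. Applying (4) to the matrices $\sqrt xB_i$ gives
$$\sum_\ell x^\ell\|G_\ell\|_F^2=\sum_{i,i'}a_ia_{i'}\det(I-xB_iB_{i'})^{-1/2}.$$
Let $\Delta_0=\det(I-x\tilde S^2)^{-1/2}$ and $\Delta_i=\det(I-xS_i^2)^{-1/2}$. These numbers lie in $[1,e^{xD}]$, since $-\log(1-v)\le2v$ on $[0,1/2]$. The determinant factor equals

- $1$ if $j\in\{i,i'\}$;
- $\Delta_0\Delta_i$ if $i=i'\ne j$;
- $\Delta_0$ otherwise.

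Using $\sum_ia_i=0$, the double sum is
$$(\Delta_0-1)a_j^2+\Delta_0\sum_{i\ne j}(\Delta_i-1)a_i^2\le e^{2xD}\|a\|_2^2 .$$
Hence
$$\sum_{\ell\le r}\|G_\ell\|_F^2\le x^{-r}e^{2xD}\|a\|_2^2=\Psi\|a\|_2^2.\tag{6}$$

*High degrees.* View $T_{2\ell}$ as a matrix with $\ell$ indices on each side. One unit contributes a matrix whose range lies in $\operatorname{Sym}^\ell(V)$ with $\dim V\le2$. Thus $T_{2\ell}$ has rank at most $N(\ell+1)$, and nuclear norm at most $\sqrt{N(\ell+1)}\,\|T_{2\ell}\|_F$.

The matrix $M_\ell=\sum_{i\ne j}a_iB_i^{\otimes\ell}$, formed from Kronecker powers, is diagonal. Consider one diagonal entry. If all its $\ell$ indices lie in block $j$, it equals $\sum_{i\ne j}a_i=-a_j$ times a product of $\ell$ eigenvalues of $-\tilde S$. If some index lies in a block $i\ne j$, only the $i$-th summand can be nonzero. Therefore $\|M_\ell\|_{\rm op}\le\|a\|_\infty\rho^\ell$.

Since $T_{2\ell}$ is a symmetric tensor, the symmetrization in (5) can be dropped. Trace duality gives, for $\ell\ge1$,
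$$|\langle T_{2\ell},G_\ell\rangle|\le\|T_{2\ell}\|_F\sqrt{N(\ell+1)}\,\|a\|_\infty\rho^\ell.\tag{7}$$
Finally, $N\sum_{\ell>r}(\ell+1)\rho^{2\ell}\le\Phi$, because $r+2+v\le(r+2)(v+1)$ for $v\ge0$. Use (6) for $\ell\le r$ and (7) for $\ell>r$ in (5), and apply Cauchy–Schwarz over $\ell$. ∎

*Proof of the theorem.* We may assume $\gamma>0$ and $f\neq0$. Since
$$\mathcal G(f)=2\mathbb E[\mu_zf]-\mathbb Ef^2\le(\mathbb E[\mu_zf])^2/\mathbb Ef^2,$$
it suffices to bound $(\mathbb E[\mu_zf])^2$ when $\mathbb Ef^2=1$.

Define $\tau$ by $e^{-\tau/2}=q^{1/(2+9h)}$. If $\tau<1$, the claim follows from $\mathcal G(f)\le\Gamma\le\gamma$. Assume from now on that $\tau\ge1$.

*Step 1: choose a reference component.* Let $\mathbb E_0$ denote expectation over a standard normal $s$. Given $z=i$, the density of $s$ relative to this law is
$$J_i=\det(I+H_i)^{-1/2}e^{\zeta_i/2},\qquad \zeta_i=s_i^\top H_i(I+H_i)^{-1}s_i .$$
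Thus $e^{-h/2}\le J_i\le e^{\zeta_i/2}$. Write $f_s=f(s,\cdot)$, which is a sum of $N$ units in $t$. From $\mathbb Ef^2=1$ we get
$$\sum_ip_i\,\mathbb E_0\|f_s\|_{P_i}^2\le e^{h/2}.\tag{8}$$
Fix an index $j$ with $\mathbb E_0\|f_s\|_{P_j}^2\le e^{h/2}$.

*Step 2: truncate the head.* Let $E_i=\{\zeta_i\le4h\tau,\ \mu_i^2\le4\gamma\tau\}$. Given $z=i$, $\zeta_i$ is distributed as $\sum_a\lambda_aZ_a^2$ with $\lambda_a\ge0$ and $\sum_a\lambda_a\le h$. By Jensen's inequality, $e^{\zeta_i/(4h)}$ has conditional mean at most $\mathbb Ee^{Z_1^2/4}=\sqrt2$. The same bound holds for $e^{\mu_i^2/(4\gamma)}$. Hence $\mathbb P(E_z^c)\le3e^{-\tau}$, and
$$|\mathbb E[\mu_z\mathbf 1_{E_z^c}f]|\le\big(\mathbb E\mu_z^4\cdot\mathbb P(E_z^c)\big)^{1/4}\le\sqrt{3\gamma}\,e^{-\tau/4}.\tag{9}$$

*Step 3: center the coefficients.* Let $c_i(s)=p_iJ_i\mu_i\mathbf 1_{E_i}$ and $\Lambda=4\gamma\tau e^{4h\tau}$. Then $|c_i|\le p_i\sqrt\Lambda$. Each $c_i$ is an odd function of $s_i$, so the $c_i$ are independent and centered under $\mathbb E_0$. Their sum $\bar c$ therefore satisfies $|\bar c|\le\sqrt\Lambda$ and $\mathbb E_0\bar c^2\le p\Lambda$.

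Put $a_i=c_i-p_i\bar c$. For every $s$,
$$\sum_ia_i=0,\qquad \|a\|_2^2\le4p\Lambda,\qquad \|a\|_\infty^2\le4p^2\Lambda .$$
We have the decomposition
$$\mathbb E[\mu_z\mathbf 1_{E_z}f]=\mathbb E_0\Big[\bar c\sum_ip_i\mathbb E_{P_i}f_s\Big]+\mathbb E_0\Big[\sum_ia_i\mathbb E_{P_i}f_s\Big].$$
By (8) and Cauchy–Schwarz, the first term is at most $\sqrt{p\Lambda}\,e^{h/4}$ in absolute value. By Lemma A.3, applied for each $s$, the second is at most $2\sqrt{q\Lambda}\,e^{h/4}$.

Now use $p\le q$, $\tau\le e^{\tau/2}$ and $\tau\ge1$:
$$|\mathbb E[\mu_z\mathbf 1_{E_z}f]|\le3\sqrt{q\Lambda}\,e^{h/4}\le6\sqrt{\gamma q}\,e^{(1+9h)\tau/4}=6\sqrt\gamma\,e^{-\tau/4}.$$
Adding (9) and squaring gives $(\mathbb E[\mu_zf])^2\le(6+\sqrt3)^2\gamma e^{-\tau/2}\le60\,\gamma\,q^{1/(2+9h)}$. ∎

### A.4 Proof of Theorem 4.4

**Lower bounds.** Suppose $f\in\mathcal F_N$ has $\mathcal G(f)\ge\alpha\Gamma$. Theorem 4.3 gives $q\ge(\alpha/60)^{2+9h}=k^{-o(1)}$. If $r\le L$ is chosen with $\Psi\le k^{1-\Omega(1)}$, the first term of $q$ is negligible, and so
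$$N\ge k^{2-o(1)}\rho^{-2r-2}.\tag{10}$$

For (a), fix $\eta\in(0,1)$ and take $r=\lfloor(1-\eta)L/\log A\rfloor$. Then
$$\log\Psi=r(\log A+O(\log\log A))\le(1-\eta+o(1))L.$$
Apply (10) and let $\eta\downarrow0$.

For (b), take $r=\lfloor cL\rfloor$, where the constant $c>0$ is small enough that $c\log(2eA/c)\le1/2$ for all large $k$. Then (10) gives the claim.

**Upper bounds.** Call $g:\mathbb R^m\to\mathbb R$ a *gate* if $\|g-1\|_P^2+k\|g\|_Q^2\to0$.

**Lemma A.4.** *Let $\rho\le\rho_0<1$. Suppose a radial polynomial of degree at most $2\bar r$, with $1\le\bar r\le m$, is a gate. Then gain $(1-o(1))\Gamma$ is attained at width $k(Cm/\bar r)^{\bar r}$, where $C=C(\rho_0)$. This also holds with any activation allowed in Theorem 4.4.*

*Proof.* Let $\mathsf h_n$ be the orthonormal Hermite polynomials, and let $\omega,\omega'$ be independent and uniform on the unit sphere. The radial polynomials $\psi_\ell(t)=\mathbb E_\omega\mathsf h_{2\ell}(\omega^\top t)$ are orthogonal under $Q$. For $\ell\le\bar r$,
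$$\|\psi_\ell\|_Q^2=\mathbb E(\omega^\top\omega')^{2\ell}=\prod_{a=0}^{\ell-1}\frac{2a+1}{m+2a}\ \ge\ \frac{\bar r!}{(3m)^{\bar r}}\ \ge\ \Big(\frac{\bar r}{3em}\Big)^{\bar r}=:\nu .$$
By a dimension count, $\psi_0,\dots,\psi_{\bar r}$ span the radial polynomials of degree at most $2\bar r$. So the gate can be written as
$$g=\sum_\ell c_\ell\psi_\ell=\mathbb E_\omega\phi(\omega^\top t),\qquad \phi=\sum_\ell c_\ell\mathsf h_{2\ell},\qquad \|\phi\|_2^2\le\|g\|_Q^2/\nu .$$
By Cauchy–Schwarz, (4) and hypercontractivity, the second moment of $\phi$ under $\mathcal N(0,1+\rho)$ is at most $(1-\rho^2)^{-1/4}9^{\bar r}\|\phi\|_2^2$.

Let $\tilde g$ be the average of $\phi(\omega^\top t)$ over $M$ independent directions. Then
$$\mathbb E\big[\|\tilde g-g\|_Q^2+\|\tilde g-g\|_P^2\big]\le\frac{1+(1-\rho^2)^{-1/4}9^{\bar r}}{M\nu}\,\|g\|_Q^2 .$$
For some $M\le(Cm/\bar r)^{\bar r}$, the right side is at most $\|g\|_Q^2$. Some realization of $\tilde g$ is therefore a gate. By Lemma A.2 and (1), the function $\sum_i\mu_i\tilde g(t_i)\in\mathcal F_{kM}$ has gain $(1-o(1))\Gamma$.

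It remains to pass to a fixed activation $\varphi$. Each unit above is a polynomial of degree at most $2\bar r+1$ in two linear forms. It is thus a combination of at most $(2\bar r+2)^2$ powers $(v^\top u)^c$ with $c\le2\bar r+1$.

Choose a point at which $\varphi^{(c)}\ne0$. The $c$-th finite difference of $\varphi$ at that point, with step $\epsilon v^\top u$, uses $c+1$ neurons. After division by $\epsilon^c$, it converges as $\epsilon\to0$ to a nonzero multiple of $(v^\top u)^c$. The convergence holds in $L^2$ by domination. The width grows by a factor of at most $(2\bar r+2)^3\le64^{\bar r}$, which is absorbed into $C$. ∎

*A gate for (a).* Fix $\eta\in(0,1)$. Let $r=\lceil(1+\eta)L/\log A\rceil$ and $\bar r=\lceil(1+\eta)r\rceil$, so that $\bar r=o(L)$ and $\bar r=o(m)$. Define
$$X=\frac{\|t\|^2-m}{m\rho},\qquad g=\sum_{a=r}^{\bar r}\binom{\bar r}aX^a(1-X)^{\bar r-a}.$$
The binomial theorem gives
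$$|g|\le2^{\bar r}|X|^r(1+|X|)^{\bar r-r},\qquad |1-g|\le2^{\bar r}|1-X|^{\bar r-r}(1+|1-X|)^r .$$

Bernstein's inequality gives $\|\chi_m^2-m\|_c=O(\sqrt{cm})$ for $2\le c\le m$. Hence the $L^{2\bar r}$ norms of $X$ under $Q$ and of $1-X$ under $P$ are $O(\sqrt{\bar r/D})$. For large $k$ they are at most $A^{-1/2}\le1$. By Hölder's inequality,
$$\|g\|_Q^2\le16^{\bar r}A^{-r}\le k^{-1-\eta+o(1)},\qquad \|1-g\|_P^2\le16^{\bar r}A^{-\eta r}\to0 .$$
So $g$ is a gate. Since $m=AL/\rho^2$, Lemma A.4 gives
$$\log N_\alpha\le L+\bar r\log\frac{CAL}{\rho^2\bar r}=L+\big((1+\eta)^2+o(1)\big)\Big(1+\frac{\log(1/\rho^2)}{\log A}\Big)L .$$
Letting $\eta\downarrow0$ proves (a).

*A gate for (b).* Fix $\theta\in(0,1)$ with $\theta^8\liminf A>4$. Take the set $E$ from Lemma A.1, applied with $\theta^4\rho$ in place of $\rho$, and put $g_0=U_{\theta^2}\mathbf 1_E$. Then $0\le g_0\le1$ and $\|g_0\|_Q^2\le Q(E)=o(1/k)$. Also $\mathbb E_Pg_0$ is the probability of $E$ under $\mathcal N(0,(1+\theta^4\rho)I)$, which tends to one. So $g_0$ is a gate.

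Let $g$ be the Hermite truncation of $g_0$ to degree $2\bar r$. It is radial, and $\|g\|_Q\le\|g_0\|_Q$. Put $c=1+\theta^{-2}>2$ and $c'=c/(c-2)$. Writing $U_{\theta^2}=U_\theta U_\theta$, hypercontractivity gives $\|g-g_0\|_{L^c(Q)}\le\theta^{2\bar r}$. Since $\rho\to0$,
$$\mathbb E_Q(dP/dQ)^{c'}=\big[(1+\rho)^{c'-1}(1-(c'-1)\rho)\big]^{-m/2}=e^{O(m\rho^2)}=e^{O(L)} .$$
Hölder's inequality now gives $\|g-g_0\|_P^2\le e^{O(L)}\theta^{4\bar r}$.

Thus $g$ is a gate for $\bar r=\lceil C'L\rceil$ with $C'$ a large constant, and $\bar r=o(m)$. Lemma A.4 gives $\log N_\alpha=O(L\log(m/L))=O(L\log(1/\rho))$. ∎

### A.5 Proof of Theorems 4.5 and 4.1(b)

**Upper bound on the gain.** The vector $Wu$ is a function of $(s,O^\top t)$ for some matrix $O$ with at most $N$ orthonormal columns. We allow the predictor to use this whole pair.

Let $\Pi_i$ project onto the $i$-th tail. Given $z=i$, the vector $O^\top t$ has covariance $I+\rho O^\top\Pi_iO$. Let $K_i$ be the corresponding mean in (2). Convexity gives $\kappa(\lambda)\le\kappa\lambda/\rho$ on $[0,\rho]$, so $K_i\le\kappa\operatorname{tr}(O^\top\Pi_iO)$. Therefore
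$$\sum_iK_i\le N\kappa,\qquad K_i\le m\kappa.\tag{11}$$

Let $\mathcal J_i$ be the density of the pair given $z=i$, relative to the standard normal law, and let $\bar{\mathcal J}=k^{-1}\sum_i\mathcal J_i$. The posterior probabilities are $\pi_i=\mathcal J_i/(k\bar{\mathcal J})$, and the best predictor is $\sum_i\pi_i\mu_i$. Flipping the sign of one $s_i$ preserves both the posterior and the law of the pair. The cross terms therefore vanish, and the best gain is
$$\sum_i\mathbb E[\pi_i^2\mu_i^2]=\mathbb E[\pi_z\mu_z^2].$$

Fix $\eta\in(0,1/4)$ and let $\mathcal I=\{i:K_i>(1-4\eta)L\}$. Outside an event of probability $o(1)$, uniformly in $O$, the following three statements hold.

- $\bar{\mathcal J}>k^{-\eta}$. Indeed, $\bar{\mathcal J}$ is the density of the pair, so the complementary event has probability at most $k^{-\eta}$.
- The head contributes at most $\eta L$ to $\log\mathcal J_z$. This follows from Markov's inequality, since the contribution is at most $\zeta_z/2$ and $\mathbb E\zeta_z=h=o(L)$.
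- If $z\notin\mathcal I$, the tail contributes at most $(1-3\eta)L$. This follows from (2) and Chebyshev's inequality.

When these hold and $z\notin\mathcal I$, we have $\pi_z\le k^{-\eta}$. Using Cauchy–Schwarz and $\mathbb E\mu_z^4=3\Gamma^2$ on the exceptional event, we obtain
$$\mathbb E[\pi_z\mu_z^2]\le\Gamma\big(|\mathcal I|/k+o(1)\big).$$
By (11), $|\mathcal I|\le\min\{k,\ N\kappa/((1-4\eta)L)\}$. Letting $\eta\downarrow0$ gives the upper bound in Theorem 4.5.

If $\limsup m\kappa/L<1$, then (11) shows that $\mathcal I$ is empty for small $\eta$ and large $k$. Taking $N=d$ proves Theorem 4.1(b).

**Lower bound on the gain.** For small $\eta>0$ and large $k$, we have $m'=\lceil(1+\eta)L/\kappa\rceil\le m$. Moreover $m'\to\infty$. Select $k'=\min\{k,\lfloor N/(m'+1)\rfloor\}$ blocks, and let $W$ read the head and $m'$ tail coordinates of each.

On these blocks use $g_i=\mathbf 1_E$, with $E$ from Lemma A.1 in dimension $m'$. On the other blocks use $g_i=0$. Lemma A.2 gives gain at least $\Gamma(k'/k-o(1))$. Letting $\eta\downarrow0$ completes the proof. ∎

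### A.6 Proof of Theorem 4.6

With probability at least $1-n\delta$, all training points are routed correctly. It therefore suffices to analyze the least-squares weights $\hat w_j$ computed from the true assignments.

Let $b=m+1$, and let $n_j$ be the number of training points from block $j$. Since $b=\Omega(L)$ and $n/(kb)\to\infty$, all $n_j$ are at least $n/(2k)$ except with probability $ke^{-n/(8k)}=o(1)$.

Given $z=j$, the pair $(u_j,y)$ follows a Gaussian linear model with coefficient $w_j$ and residual variance $\mathcal R_{\rm Sparse}\le1$. Put $\epsilon_j=(\hat w_j-w_j)^\top(I+\Sigma_j)(\hat w_j-w_j)$. On the event just described, the mean of the inverse Wishart distribution gives
$$\mathbb E[\epsilon_j\mid n_1,\dots,n_k]=\frac{\mathcal R_{\rm Sparse}\,b}{n_j-b-1}=O(d/n).$$

For a test point, split $\{\hat z=j\}$ according to whether $z=j$. The direction-averaging argument of Section A.2 and the symmetry between blocks give
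$$\mathbb E_u(\hat f-f_{\rm MoE})^2\le\frac1k\sum_j\Big(\epsilon_j+\|\hat w_j-w_j\|^2\,\|Y\|_2\sqrt\delta\Big).$$
This is $O_{\mathbb P}(d/n)$, because $\|\hat w_j-w_j\|^2\le\epsilon_j$ and $\|Y\|_2=O(1)$ by (3). Finally, (1) gives
$$0\le\mathcal R(\hat f)-\mathcal R_{\rm Sparse}\le2\,\mathbb E_u(\hat f-f_{\rm MoE})^2+2\,\mathbb E(f_{\rm MoE}-\mu_z)^2 .$$
The last term is $O(\sqrt\delta)$ by Theorem 4.1. ∎

### A.7 Proof of Corollary 5.1

Here $\mathcal R_{\rm Sparse}\to0$ and $m\kappa=(10+o(1))L$. Theorem 4.1 gives $\delta\le k^{-4+o(1)}$, so $n\delta\to0$. Theorem 4.6 proves the first claim.

For the second claim, take $r=\lfloor L/20\rfloor$ in Theorem 4.3. Then
$$\Psi\le(1600e)^{L/20}\le k^{0.42},\qquad \rho^{2r+2}\le e^{-(1-o(1))L^2/20},\qquad N\le e^{L^2/25}.$$
Thus $q\le k^{-1/2}$ for large $k$, and every $f\in\mathcal F_N$ has
$$\mathcal G(f)\le60\exp\!\Big(-\frac{L}{4+18\sqrt L}\Big)\to0.$$
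The construction for Theorem 4.4(b) attains gain $(1-o(1))\Gamma$ at width $e^{O(L^2)}=d^{O(\log d)}$.

The third claim follows from Theorem 4.5, since $N\kappa/(kL)=(10+o(1))N/d$. ∎
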